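\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\sT}{\mathsf T}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}

\title{Time Horizons of Finite-Dimensional Recursions\\ in Small-Noise Nonlinear Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed time interval, the small-system-noise expansion of a nonlinear
filter is known to be computable to every order by a finite-dimensional
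recursion. We study horizons that grow as the noise intensity $\eps$
decreases, with observation noise of order one. For any smooth drift that is
bounded with its derivatives, every order is attained in $L^p$ up to time
$b\log(1/\eps)$ if $b\lambda<1$, where $\lambda$ bounds the growth rate of the
linearized flow. For elliptic system noise we prove two further results. If the
signal starts in the basin of finitely many hyperbolic attracting equilibria and
limit cycles whose trajectories the sensor distinguishes, then recursions with
resets attain every order up to time $e^{1/\eps}$. They do so for all time if the
drift is dissipative and the basin is dense. If instead the noiseless orbit is
bounded and has Lyapunov exponent $\chi>0$, and a bounded sensor satisfies a
linear independence condition, then no positive order is attainable when
$b\chi>1$. This obstruction applies to every description of the conditional law
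by a statistic of fixed dimension whose size and read-out sensitivity are
polynomial in $1/\eps$. For dissipative Morse--Smale drifts and generic
sensors, such a description exists for all time exactly when the initial point
lies in the basin of an attractor.
\end{abstract}

\section{Introduction}

A filter is meant to run for as long as data arrive. Given a hidden process $X$
and the filtration $\{\cY_t\}$ of its noisy observations, it has to keep track of
\[
  \pi_t(f)=E[f(X_t)\mid\cY_t].
\]
Outside the Kalman--Bucy model and a few special cases, finitely many variables
cannot do this exactly \cite{HMS}. One therefore asks how accurately, and for
how long, they can do it approximately. Three lines of work bear on this
question.

\textbf{(i) Small observation noise.}
Approximate filters for precise measurements were studied by Katzur, Bobrovsky
and Schuss \cite{KBS} and by Picard \cite{P86,P91}. Long-time bounds on the
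tracking error in this regime are given in \cite{dWRS,SS}. Precise measurements
can compensate for unstable dynamics, a mechanism that is absent when the
observation noise has order one.

\textbf{(ii) Filter stability.}
If a filter forgets its initial condition, finite-time approximations can often
be extended to an infinite horizon \cite{BK,CvH}. Such results typically rely
on ergodic properties of a fixed signal. With several attractors, however,
mixing becomes exponentially slow as the system noise vanishes.

\textbf{(iii) Perturbation expansions.}
Finite-dimensional filters modulo a power of a small parameter go back at least
to Hazewinkel \cite{Haz}. Recently Kurisaki \cite{K1,K2,K3} treated the model
\begin{equation}\label{eq:model}
\begin{aligned}
  dX_t&=\alpha(X_t)\,dt+\eps\beta(X_t)\,dV_t, & X_0&=x_0\in\R^d,\\
  dY_t&=h(X_t)\,dt+\sigma(t)\,dW_t, & Y_0&=0\in\R^{d'}.
\end{aligned}
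\end{equation}
The expansion of $\pi_t(f)$ in $\eps$ is justified in probability in \cite{K1}.
The main result of \cite{K2} is that its coefficients solve a closed system
whose size is polynomial in the dimension. In \cite{K3} this system is replaced
by a smaller triangular tower of cumulant coefficients.

The error estimates in \cite{K1,K2,K3} concern an interval $[0,T]$ that does not
depend on $\eps$. Kurisaki and Takeda \cite{KT} observe numerically that the
expansion diverges over long times in the Lorenz--63 model. They introduce
resets, and leave the long-time accuracy of resets as an open question.

We extend the closure theorem of \cite{K2,K3} to growing and infinite horizons,
and we show where such an extension must stop.
\begin{itemize}
\item Under the assumptions of \cite{K2}, every order is attained in $L^p$ up to
  time $b\log(1/\eps)$, provided $b\lambda<1$ for a growth rate $\lambda$ of the
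  linearized flow (Theorem~\ref{thm:log}).
\item Let the system noise be elliptic and $\sigma$ bounded. Suppose $x_0$ lies
  in the basin of finitely many hyperbolic attracting equilibria and cycles,
  whose trajectories $h$ distinguishes. Then two copies of the tower, with
  resets and finitely many extra variables, attain every order up to time
  $e^{1/\eps}$. If the drift is dissipative and the basin is dense, they do so
  on $[0,\infty)$ (Theorem~\ref{thm:all}). The drift need not be contracting:
  the signal may lose its phase and move between attractors.
\item Under the same noise assumptions, suppose the orbit of $x_0$ is bounded
  and has upper Lyapunov exponent $\chi>0$. If $h$ is bounded with its
  derivatives and satisfies a linear independence condition, then for $b\chi>1$
  the conditional law has no finite-dimensional representation of any order up
  to time $b\log(1/\eps)$, in the sense of Definition~\ref{def:rep}
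  (Theorem~\ref{thm:no}).
\end{itemize}
For generic sensors these results match (Corollary~\ref{cor:main}). Along a
Lyapunov regular unstable orbit, the horizon is asymptotic to
$\chi^{-1}\log(1/\eps)$. For dissipative Morse--Smale drifts, either every order
is attainable for all time or none is, according to the position of $x_0$. The
scale $\chi^{-1}\log(1/\eps)$ is familiar as the exit time from a saddle
\cite{Kif} and as the Ehrenfest time of semiclassical analysis \cite{CR}, and we
use the latter name.

The main difficulty on the positive side is the neutral direction of a limit
cycle. The phase diffuses \cite{GPS}, so no single reference orbit remains
useful. We show that the expansion stays accurate on windows somewhat longer
than $1/\eps$, and that the whole tower forgets its initial value on such a
window. No stability theorem for the nonlinear filter is needed. On the negative
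side, a positive Lyapunov exponent does not ensure that the linear term dominates
the perturbation. We overcome this by reducing the noise to finitely many
Gaussian kicks and rescaling a Taylor polynomial of high degree.

Section~\ref{sec:setup} sets up the recursion and estimates its error on one
window. Section~\ref{sec:ex} illustrates the time scales in dimension one.
Sections~\ref{sec:log}, \ref{sec:all} and~\ref{sec:no} prove the three theorems,
and Section~\ref{sec:disc} discusses their limits.

\section{Problem setup and preliminary results}\label{sec:setup}

\subsection{Setup}
Let $C_b^\infty$ consist of the smooth functions that are bounded with all
derivatives, and $C_{\rm pol}^\infty$ of those whose derivatives of every order
grow at most polynomially. As in \cite{K2}, we assume throughout that
$\alpha,\beta\in C_b^\infty$ and $h\in C_{\rm pol}^\infty$, that $V,W$ are
independent $\{\mathcal F_t\}$-Brownian motions, and that $\sigma$ is
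deterministic and locally square integrable with
$R(t)=\sigma(t)\sigma(t)^\top\ge cI$. The flow of $\alpha$ is denoted by $\phi_t$.

All estimates are for sufficiently small $\eps$. Constants $C,c>0$ may depend on
the model, on orders of expansions and moments, and on test functions. They do
not depend on $\eps$ or on time. We write $\|\cdot\|_p$ for the $L^p$ norm,
$2\le p<\infty$. An event is \emph{negligible} if its probability is $O(\eps^q)$
for every $q$, uniformly in the other parameters.

\begin{definition}\label{def:rep}
Let $T_\eps\in(0,\infty]$ and $n>0$. The filter has a \emph{finite-dimensional
representation of order $n$} on $[0,T_\eps)$ if the following holds for some
integers $D,M\ge1$ independent of $\eps$. There are $\cY_t$-measurable vectors
$S_t^\eps\in\R^D$ and, for each $f\in C_b^\infty$, deterministic maps
$G_{f,t}^\eps\in C^1(\R^D)$ with $|\nabla G^\eps_{f,t}(s)|\le C_f(\eps^{-1}+|s|)^M$,
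such that
\[
  \lim_{\eps\to0}\ \sup_{t<T_\eps}
  P\bigl(|S_t^\eps|>\eps^{-M}\ \text{ or }\
  |\pi_t(f)-G_{f,t}^\eps(S_t^\eps)|>\eps^n\bigr)=0.
\]
\end{definition}

Some regularity is necessary here, since a single real number can encode the
entire observation path. The definition does not require $S^\eps$ to be
recursive, but all the representations that we construct are.

\subsection{Expansion on a time window}
A \emph{window} is specified by a reference point $y$, an offset $v$ with
$|v|\le1$, and a length $L\ge1$. The signal starts at $y+v$. Time is counted from
the start of the window, $R$ is shifted accordingly, and no constant will depend
on this shift. Put
\begin{gather*}
  \bar x_t=\phi_t(y),\qquad \Phi(s,t)=\partial\phi_{t-s}(\bar x_s),\qquad
  d\tilde Y_t=R(t)^{-1/2}\{dY_t-h(\bar x_t)\,dt\},\\
  \bar a(t)=\partial\alpha(\bar x_t),\qquad \bar b(t)=\beta(\bar x_t),\qquad
  \bar c(t)=R(t)^{-1/2}\partial h(\bar x_t).
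\end{gather*}
Following \cite[Section~3.4]{K3}, we join the model to its linearization. For
$0\le\theta\le1$ let
\[
  dX_t^\theta=\alpha(X_t^\theta)\,dt+\theta\eps\beta(X_t^\theta)\,dV_t,
  \qquad X_0^\theta=y+\theta v.
\]
This process is smooth in $\theta$, almost surely and in every $L^p$
\cite[Chapter~3]{Kun}. The Burkholder--Davis--Gundy (BDG) and Gronwall
inequalities give
\begin{equation}\label{eq:crude}
  \|X_t^\theta-y\|_p\le C(1+t),\qquad
  \|\partial_\theta^kX_t^\theta\|_p\le Ce^{Ct}\quad(k\ge1).
\end{equation}
For $\varphi\in C_{\rm pol}^\infty$ define
\begin{equation}\label{eq:quot}
  \varphi_t^\theta=\frac{\varphi(X_t^\theta)-\varphi(\bar x_t)}{\theta}
  =\int_0^1\partial_\vartheta\varphi(X_t^\vartheta)\big|_{\vartheta=s\theta}\,ds.
\end{equation}
We write $\xi^\theta$ for this process when $\varphi(x)=x$, and we set
$H^\theta=R^{-1/2}h^\theta$ and $\Delta^\theta=H^\theta-H^0$.

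Let $P^0$ be the law of the linear model
\begin{equation}\label{eq:lin}
  d\xi_t^0=\bar a\xi_t^0\,dt+\eps\bar b\,dV_t,\quad \xi_0^0=v,\qquad
  d\tilde Y_t=H_t^0\,dt+d\tilde W_t,\quad H_t^0=\bar c\xi_t^0,
\end{equation}
where $V,\tilde W$ are independent Brownian motions. Its conditional mean and
covariance satisfy $\mu_0=v$, $\Gamma(0)=0$ and
\begin{equation}\label{eq:KB}
  d\mu_t=B\mu_t\,dt+\Gamma\bar c^\top d\tilde Y_t,\qquad
  \dot\Gamma=B\Gamma+\Gamma B^\top+\eps^2\bar b\bar b^\top
  +\Gamma\bar c^\top\bar c\,\Gamma,
\end{equation}
where $B=\bar a-\Gamma\bar c^\top\bar c$. Let $\partial_t\Psi(s,t)=B(t)\Psi(s,t)$
with $\Psi(s,s)=I$. Neither $\Gamma$ nor $\Psi$ depends on $v$.

Conditioning on $V$ shows that
\[
  \Lambda_t^\theta=\exp\Bigl(\int_0^t\Delta_s^\theta\cdot d\tilde W_s
  -\frac12\int_0^t|\Delta_s^\theta|^2ds\Bigr)
\]
is a $P^0$-martingale. By Kolmogorov's criterion it has a version that is smooth
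in $\theta$. Under $dP^\theta=\Lambda_L^\theta\,dP^0$, the processes $V$ and
$W^\theta=\tilde W-\int\Delta^\theta ds$ are independent Brownian motions.
Hence $P^1$ is the true model, and Bayes' formula reads
\begin{equation}\label{eq:bayes}
  \pi_t(f)=f(\bar x_t)+
  \frac{E^0[f_t^1\Lambda_t^1\mid\cY_t]}{E^0[\Lambda_t^1\mid\cY_t]}.
\end{equation}

\subsection{The closed system}
Up to normalization, the system below is the cumulant tower of \cite{K3}. We
include a short derivation because we need its exact form and its dependence
on~$v$.

Fix $N\ge0$ and compute in the ring $\mathcal R=\R[\theta]/(\theta^{N+1})$. Set
\begin{gather*}
  \sT_t\varphi(z)=\sum_{k=1}^{N+1}\frac{\theta^{k-1}}{k!}
  \partial^k\varphi(\bar x_t)[z^{\otimes k}],\qquad \sH_t=R(t)^{-1/2}\sT_th,\\
  \sL_t(z)=u\cdot\sT_t\alpha(z)
  +\frac{\eps^2}{2}\bigl|\{\bar b(t)+\theta\sT_t\beta(z)\}^\top u\bigr|^2
  \qquad(u\in\R^d).
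\end{gather*}
Given $K(u)=\sum_{j=0}^N\theta^jK^j(u)$ and a polynomial $q(z)$, write
$\langle q\rangle_u=e^{-K(u)}q(\nabla_u)e^{K(u)}$, where the coefficients of $q$
are not differentiated. The recursion is $K_0(u)=u\cdot v$ and
\begin{equation}\label{eq:tower}
  dK_t(u)=\Bigl\{\langle\sL_t\rangle_u-\tfrac12|\langle\sH_t\rangle_u|^2
  +\tfrac12|\langle\sH_t\rangle_0|^2\Bigr\}dt
  +\bigl\{\langle\sH_t\rangle_u-\langle\sH_t\rangle_0\bigr\}\cdot d\tilde Y_t.
\end{equation}
Bold letters denote Taylor polynomials at $\theta=0$, viewed as elements of
$\mathcal R$.

\begin{proposition}\label{prop:tower}
Equation \eqref{eq:tower} has a unique solution in which each $K_t^j$ is a
polynomial of degree at most $j+2$. It satisfies $K_t(0)=0$ and
$K_t^0(u)=u\cdot\mu_t+\frac12u\cdot\Gamma(t)u$. For $j\ge1$, the homogeneous part
$K^{j,k}$ of degree $k$ of $K^j$ solves
\begin{equation}\label{eq:tri}
  dK_t^{j,k}=\{u\cdot B(t)\nabla K_t^{j,k}+F_t^{j,k}\}\,dt
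  +G_t^{j,k}\cdot d\tilde Y_t,\qquad K_0^{j,k}=0.
\end{equation}
The coefficients of $F^{j,k}$ and $G^{j,k}$ are fixed polynomials in $\eps$,
$R^{-1/2}$, the derivatives of $\alpha,\beta,h$ at $\bar x_t$, and the
coefficients of $K^0,\dots,K^{j-1}$ and $K^{j,k+1}$. Moreover, in $\mathcal R$,
\begin{equation}\label{eq:formal}
  \langle\sT_tf\rangle_0=
  E^0[\bm f_t\bm\Lambda_t\mid\cY_t]\big/E^0[\bm\Lambda_t\mid\cY_t].
\end{equation}
\end{proposition}

\begin{proof}
The coefficient of $\theta^0$ in \eqref{eq:tower} is \eqref{eq:KB}. In the
coefficient of $\theta^j$ with $j\ge1$, the terms containing $K^j$ are
\[
  u\cdot B\nabla K^j(u)\,dt
  +\bar c\{\nabla K^j(u)-\nabla K^j(0)\}\cdot(d\tilde Y_t-\bar c\mu_t\,dt).
\]
This gives \eqref{eq:tri}. The expression $\langle z^{\otimes k}\rangle_u$ is a
sum of products of at most $k$ derivatives of $K$ of total order $k$. If
$\deg K^l\le l+2$ for $l\le i$, its coefficient of $\theta^i$ therefore has
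degree at most $i+k$. Hence the terms of order $\theta^j$ in \eqref{eq:tower}
formed from $K^0,\dots,K^{j-1}$ have degree at most $j+2$. The linear equations
\eqref{eq:tri} can now be solved uniquely, in increasing order of $j$ and
decreasing order of $k$.

To prove \eqref{eq:formal}, note that $\bm\varphi_t=\sT_t\varphi(\bm\xi_t)$ and
\[
  d\bm\xi=\sT\alpha(\bm\xi)\,dt+\eps\{\bar b+\theta\sT\beta(\bm\xi)\}\,dV,\qquad
  d\bm\Lambda=\bm\Lambda\{\sH(\bm\xi)-H^0\}\cdot d\tilde W.
\]
By induction, all coefficients of $\bm\xi_t$ and $\bm\Lambda_t$ lie in a sum of
Wiener chaoses of $(V,\tilde W)$ whose order is bounded in terms of $N$.
Conditioning on a Gaussian subspace does not increase this order
\cite[Chapter~4]{Jan}, and $\xi_t^0-\mu_t$ is independent of $\cY_t$. So the
conditional expectation of such a variable given $\cY_t$ and $\xi_t^0$ is a
polynomial of bounded degree in $\xi_t^0-\mu_t$ with $\cY_t$-measurable
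coefficients. Consequently
\[
  M_t(u):=E^0[e^{u\cdot\bm\xi_t}\bm\Lambda_t\mid\cY_t]
  =e^{K_t^0(u)}\{1+\theta q_t(u)\},
\]
where $q_t$ is an $\mathcal R$-valued polynomial of bounded degree. Thus
$\tilde K_t(u)=\log M_t(u)-\log M_t(0)$ is also a polynomial of bounded degree.

We use the filtering equation \cite[Theorem~8.1]{LS}. If
$dU=g_0\,dt+g_1\cdot d\tilde W+g_2\cdot dV$, and all these processes have locally
bounded moments of every order, then
\[
  d\widehat U=\widehat{g_0}\,dt+
  (\widehat{g_1}+\widehat{UH^0}-\widehat U\widehat{H^0})
  \cdot(d\tilde Y-\widehat{H^0}dt),
\]
where hats denote $E^0[\,\cdot\mid\cY_t]$. Take $U=e^{u\cdot\bm\xi}\bm\Lambda$
and note that $\widehat{Uq(\bm\xi)}=q(\nabla_u)M$. With brackets formed from
$\tilde K$, we obtain
\[
  dM_t(u)=M_t(u)\bigl[\langle\sL_t\rangle_u\,dt
  +\{\langle\sH_t\rangle_u-\bar c\mu_t\}\cdot(d\tilde Y_t-\bar c\mu_t\,dt)\bigr].
\]
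By It\^o's formula, $\tilde K$ solves \eqref{eq:tower}. Proceeding upwards in $j$
and downwards in $k$, its parts with $k>j+2$ solve \eqref{eq:tri} with $F=G=0$,
so they vanish. Hence $\tilde K=K$, and \eqref{eq:formal} follows.
\end{proof}

Let $S_t^{y,v}$ consist of $\bar x_t$ and the coefficients of $K_t$. It has
\[
  D_N=d+\sum_{j=0}^N\Bigl\{\binom{d+j+2}{d}-1\Bigr\}=O(d^{N+2})
\]
components. The output of the recursion is
\[
  \hat\pi_t^{y,v}(f)=f(\bar x_t)+\langle\sT_tf\rangle_0\big|_{\theta=1},
\]
where we evaluate the representative of degree at most $N$. For
$f\in C_b^\infty$, this function of $S_t^{y,v}$ obeys the gradient bound in
Definition~\ref{def:rep}.

\subsection{Estimates on one window}
We use two conditions on a window. The first is that, for some $M_0$ and some
$\kappa=\kappa(\eps)\ge0$,
\begin{equation}\label{eq:P}
  L+|\bar x_t|+|\Gamma(t)|+e^{\kappa(t-s)}|\Psi(s,t)|\le C\eps^{-M_0}
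  \qquad(0\le s\le t\le L).
\end{equation}
The second is that, for some $a>0$ and some $r=r(\eps)>0$,
\begin{equation}\label{eq:W}
  r+r^2\sqrt L\le C\eps^a,\qquad
  \sup_{t\le L,\ 0\le\theta\le1}\|\partial_\theta^k\varphi(X_t^\theta)\|_p\le Cr^k
\end{equation}
for all $k\ge1$, all $p$ and all $\varphi\in C_{\rm pol}^\infty$. The next two
results are uniform over any family of windows on which these conditions hold
uniformly.

\begin{lemma}\label{lem:forget}
Assume \eqref{eq:P}. Let \eqref{eq:tower} be driven by
$d\tilde Y=H\,dt+dW'$, where $W'$ is a Brownian motion and $H$ is progressively
measurable with $\sup_t\|H_t\|_p\le C$ for every $p$. Then, for some $M$ and all
$p$,
\[
  \|S_t^{y,v}\|_p\le C\eps^{-M},\qquad
  \|S_t^{y,v}-S_t^{y,0}\|_p\le C\eps^{-M}e^{-\kappa t}\qquad(t\le L).
\]
The same bounds hold for $\hat\pi_t^{y,v}(f)$, $f\in C_{\rm pol}^\infty$, with $M$
depending on $f$. The point $y$ may be random if it is known at the start of the
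window.
\end{lemma}

\begin{proof}
We have $\mu_t=\Psi(0,t)v+\int_0^t\Psi(s,t)\Gamma\bar c^\top d\tilde Y_s$, which
gives both bounds for $K^0$. By \eqref{eq:tri},
\[
  K_t^{j,k}(u)=\int_0^tF_s^{j,k}(\Psi(s,t)^\top u)\,ds
  +\int_0^tG_s^{j,k}(\Psi(s,t)^\top u)\cdot d\tilde Y_s.
\]
Suppose the bounds hold for all earlier variables. By H\"older's inequality they
hold for the coefficients of $F^{j,k}$ and $G^{j,k}$. Since $k\ge1$, the
substitution multiplies these coefficients by at most
$C\eps^{-kM_0}e^{-\kappa(t-s)}$. By BDG, integration costs at most a factor $CL$.
This proves the bounds for $K^{j,k}$ with a larger $M$. Finally, the output is a
polynomial in these variables.
\end{proof}

\begin{proposition}\label{prop:window}
Assume \eqref{eq:P} and \eqref{eq:W}. Under the true law $P^1$,
\[
  \sup_{t\le L}\|\pi_t(f)-\hat\pi_t^{y,v}(f)\|_p\le C\eps^n
\]
for all $f\in C_{\rm pol}^\infty$, all $p$ and all $n<a(N+2)$.
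\end{proposition}

\begin{proof}
Put $\eta=\eps^a$. By \eqref{eq:quot} and \eqref{eq:W},
$\|\partial_\theta^k\varphi_t^\theta\|_p\le Cr^{k+1}$ for $k\ge0$, and
$\|\Delta_t^\theta\|_p\le Cr^2$. These norms are the same under every $P^\theta$,
because the variables depend only on $V$. For $k\ge1$,
\[
  \partial_\theta^k\log\Lambda_t^\theta
  =\int_0^t\partial_\theta^k\Delta_s^\theta\cdot dW_s^\theta
  -\frac12\sum_{0<i<k}\binom ki\int_0^t
  \partial_\theta^i\Delta_s^\theta\cdot\partial_\theta^{k-i}\Delta_s^\theta\,ds.
\]
Its $L^p(P^\theta)$ norm is at most
$C(\sqrt L\,r^{k+1}+1_{\{k\ge2\}}Lr^{k+2})\le C\eta^k$.

Let $U^\theta$ stand for either $\Lambda_t^\theta$ or
$r^{-1}f_t^\theta\Lambda_t^\theta$. Then
$\partial_\theta^kU^\theta/\Lambda_t^\theta$ has $L^p(P^\theta)$ norm at most
$C\eta^k$. It follows that $E^0|\partial_\theta^kU^\theta|\le C\eta^k$ for all
$\theta$, and that the Taylor coefficients $U_j$ at $\theta=0$ satisfy
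$\|U_j\|_{L^p(P^0)}\le C\eta^j$. Taylor's formula gives
\[
  E^0\Bigl|U^1-\sum_{j\le N'}U_j\Bigr|\le C\eta^{N'+1}\qquad(N'\ge N).
\]
Both $N'$ and $p$ are arbitrary. Hence, for any $0<\gamma<a$, Markov's
inequality shows that outside a $P^0$-negligible event
\[
  |\widehat{U_j}|\le\eps^{-\gamma}\eta^j\quad(j\le N),\qquad
  \Bigl|\widehat{U^1}-\sum_{j\le N}\widehat{U_j}\Bigr|\le\eps^{-\gamma}\eta^{N+1}.
\]
The expansion of the denominator of \eqref{eq:bayes} starts with $1$, so this
denominator exceeds $1/2$ there. Dividing the two expansions and using
\eqref{eq:formal}, we obtain
\begin{equation}\label{eq:whp}
  |\pi_t(f)-\hat\pi_t^{y,v}(f)|\le Cr\eps^{-(N+2)\gamma}\eta^{N+1}
  \le C\eps^{(a-\gamma)(N+2)}.
\end{equation}

Every event $E$ satisfies $P^1(E)\le2P^0(E)+P^1(\Lambda_L^1>2)$. The last event
is $P^1$-negligible, since
$\log\Lambda_L^1=\int_0^L\Delta^1\cdot dW^1+\frac12\int_0^L|\Delta^1|^2ds$ has
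$L^p(P^1)$ norm at most $C\eta$. Thus \eqref{eq:whp} fails only on a
$P^1$-negligible event. On that event we use the Cauchy--Schwarz inequality:
all moments of $\pi_t(f)$ and $\hat\pi_t^{y,v}(f)$ are polynomially bounded in
$1/\eps$, by \eqref{eq:P}, \eqref{eq:W} and Lemma~\ref{lem:forget}. Taking
$\gamma$ small completes the proof.
\end{proof}

\section{The time scales: one-dimensional examples}\label{sec:ex}

In both examples $d=1$, $\beta=1$ and $R=I$. They are not used in the proofs.

\subsubsection*{A rotating phase}
Let $\alpha=1$ and $h(x)=(\cos x,\sin x)$, a model for the phase on a limit
cycle. Then \eqref{eq:KB} gives
\[
  \Gamma(t)=\eps\tanh(\eps t),\qquad \Psi(s,t)=\cosh(\eps s)/\cosh(\eps t).
\]
The offset is forgotten to all orders once $L\gg\eps^{-1}\log(1/\eps)$. On the
other hand, the signal spreads by $r=\eps\sqrt L$, so the quantity
$r^2\sqrt L=\eps^2L^{3/2}$ in \eqref{eq:W} is small for $L\ll\eps^{-4/3}$. The
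two ranges overlap. The resets of Section~\ref{sec:all} exploit this overlap.

\subsubsection*{A double well}
Let $\alpha(x)=x-x^3$ and $h(x)=x$ on $[-2,2]$. Extend both to $C_b^\infty$
functions with $x\alpha(x)\le-c|x|$ for $|x|\ge2$. If $x_0\ne0$,
Theorem~\ref{thm:all} gives every order for all time, although the signal keeps
changing wells.

If $x_0=0$, then $\dot\Gamma=2\Gamma+\eps^2-\Gamma^2$, and $\Gamma$ reaches order
one at time $\log(1/\eps)$. For $0<|x|<1$,
\[
  h(\phi_s(x))=\operatorname{sgn}(x)\{1+(x^{-2}-1)e^{-2s}\}^{-1/2}.
\]
For distinct values of $|x|$ these functions of $e^{-2s}$ have distinct
singularities, so they are linearly independent. This verifies condition (R) of
Section~\ref{sec:no}. By Theorems~\ref{thm:log} and~\ref{thm:no}, every order is
attainable up to time $b\log(1/\eps)$ if $b<1$, and none is if $b>1$.

\section{Closure on logarithmic horizons}\label{sec:log}

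In this section $y=x_0$ and $v=0$. Let $\lambda\ge0$ be such that, for every
$\gamma>0$,
\begin{equation}\label{eq:lambda}
  |\Phi(s,t)|\le C_\gamma e^{\lambda(t-s)+\gamma t}\qquad(0\le s\le t).
\end{equation}
The Lipschitz constant $\lambda_0$ of $\alpha$ is always admissible.

\begin{theorem}\label{thm:log}
Assume \eqref{eq:lambda}, and let $b>0$ satisfy $b\lambda<1$. For every $N\ge0$,
$f\in C_{\rm pol}^\infty$, $p<\infty$ and $n<(1-b\lambda)(N+2)$,
\[
  \sup_{t\le b\log(1/\eps)}\|\pi_t(f)-\hat\pi_t^{x_0,0}(f)\|_p\le C\eps^n.
\]
In particular, the filter has finite-dimensional representations of every order
on $[0,b\log(1/\eps))$.
\end{theorem}

\begin{proof}
Put $L=b\log(1/\eps)$, $a_0=1-b\lambda$ and $w(t)=\eps e^{\lambda t}\le\eps^{a_0}$.
Let $\lesssim$ denote an inequality that holds up to a factor
$C_\gamma\eps^{-\gamma}$ for every $\gamma>0$. Then $L\lesssim1$ and
$|\Phi(s,t)|\lesssim w(t)/w(s)$ on the window.

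Fix $\theta$. The process $z=X^\theta-\bar x$ satisfies
\[
  z_t=\theta\eps\int_0^t\Phi(s,t)\beta(X_s^\theta)\,dV_s
  +\int_0^t\Phi(s,t)\,O(|z_s|^2)\,ds.
\]
Let $\tau$ be the first time at which $|z_t|=\eps^{-a_0/2}w(t)$. Up to
$\tau\wedge L$, the second term is $\lesssim w(t)$. Applying BDG on each unit
interval shows that the supremum over $[0,L]$ of the first term divided by $w(t)$
has $L^p$ norm $\lesssim1$. Hence $\{\tau\le L\}$ is negligible.

The derivative $Z^k=\partial_\theta^kX^\theta$ starts at zero and satisfies
\[
  dZ^k=\bar aZ^k\,dt+\bigl[\{\partial\alpha(X^\theta)-\bar a\}Z^k+I_k\bigr]dt
  +\eps\bigl[\theta\,\partial\beta(X^\theta)Z^k+I_k'\bigr]dV.
\]
Here $I_k$ and $I_k'$ are sums of products of lower derivatives with bounded
coefficients. The total order is $k$ in $I_k$, and $k$ or $k-1$ in $I_k'$. Let
\[
  m_k=\sup_{t\le L}w(t)^{-k}\|Z_t^k1_{\{t\le\tau\}}\|_p,
\]
which is finite by \eqref{eq:crude}. Suppose $m_i\lesssim1$ for $i<k$ and all $p$.
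Before $\tau$ we have $|\partial\alpha(X^\theta)-\bar a|\le C\eps^{a_0/2}$. Also
$\eps\le w(s)\le w(t)$ for $s\le t$. Variation of constants, BDG and H\"older's
inequality therefore give $m_k\lesssim1+\eps^{a_0/2}m_k$, so $m_k\lesssim1$.

By \eqref{eq:crude}, the event $\{\tau\le L\}$ contributes less than any power of
$\eps$, and $\|X_t^\theta\|_p\lesssim1$. Thus \eqref{eq:W} holds with $r=\eps^a$
for every $0<a<a_0$. Moreover $|\Gamma(t)|\le\|\xi_t^0\|_2^2\le Cr^2$ and
$|\bar c|\lesssim1$, so $B$ is bounded and \eqref{eq:P} holds with $\kappa=0$.
Proposition~\ref{prop:window} and Lemma~\ref{lem:forget} finish the proof.
\end{proof}

On a fixed interval $b$ can be taken arbitrarily small. We then recover the
approximation of every order by polynomially many variables obtained in
\cite{K2,K3}, with an $L^p$ error $O(\eps^n)$ for each $n<N+2$.

\section{Resets and closure for all time}\label{sec:all}

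\subsection{Assumptions and localization}
In this section we assume the following.
\begin{itemize}
\item[(E)] $\beta\beta^\top\ge cI$, and $R$ is bounded.
\item[(A)] $\cA$ is a finite union of hyperbolic attracting equilibria and
  hyperbolic attracting periodic orbits, and $x_0$ belongs to its basin $\cB$.
\item[(S)] Distinct points $z\in\cA$ give distinct functions
  $s\mapsto h(\phi_s(z))$ on $[0,\infty)$.
\end{itemize}
The infinite horizon requires one global condition.
\begin{itemize}
\item[(D)] $\cB$ is dense in $\R^d$, and $\alpha$ is \emph{dissipative}:
  $\alpha(x)\cdot x\le-c|x|$ for large $|x|$.
\end{itemize}
We set $T_\eps=\infty$ if (D) holds and $T_\eps=e^{1/\eps}$ otherwise. We also set
\[
  L=\eps^{-1}\log^2(1/\eps).
\]
All windows in this section have length $2L$.

The first lemma is a form of the classical smoothness of the asymptotic phase
\cite{Guc}.

\begin{lemma}\label{lem:flow}
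There is a map $\Theta:\cB\to\cA$ such that, for each compact $U\subset\cB$ and
each $k\ge1$,
\[
  |\phi_t(x)-\phi_t(\Theta(x))|\le Ce^{-ct},\qquad |\partial^k\phi_t(x)|\le C
  \qquad(x\in U,\ t\ge0).
\]
\end{lemma}

\begin{proof}
We may take $U$ to be a closed ball in the basin of one component of $\cA$. Let
$\tau$ be its period, with $\tau=1$ for an equilibrium. By hyperbolicity,
$\phi_t(U)$ approaches this component exponentially fast
\cite[Chapter~IX]{Har}. Since $\phi_\tau$ is the identity there,
$g_j=\phi_{(j+1)\tau}-\phi_{j\tau}$ satisfies $\|g_j\|_{C^0(U)}\le Ce^{-cj}$.

By Floquet's theorem, $\partial\phi_t$ is bounded on $\cA$ uniformly in $t\ge0$.
Given $\gamma>0$, there is thus a $t_1$ with
$|\partial\phi_{t_1}|\le e^{\gamma t_1}$ near $\cA$. Hence
$|\partial\phi_t|\le C_\gamma e^{\gamma t}$ on the forward orbit of $U$. Variation
of constants and induction give $|\partial^k\phi_t|\le C_\gamma e^{k\gamma t}$ on
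$U$. By the interpolation inequality
$\|g_j\|_{C^k}^2\le C\|g_j\|_{C^0}\|g_j\|_{C^{2k}}$, the maps $\phi_{j\tau}$
converge exponentially fast in every $C^k(U)$. Call the limit $\Theta$, and write
$\phi_t=\phi_{t-j\tau}\circ\phi_{j\tau}$ with $j=\lfloor t/\tau\rfloor$.
\end{proof}

Fix $\delta>0$ such that the closed $\delta$-neighbourhood $\cA_\delta$ of $\cA$
lies in $\cB$. The next lemma uses standard arguments of Freidlin and Wentzell
\cite{FW}.

\begin{lemma}\label{lem:trap}
{\rm(1)} For each compact $U\subset\cB$ there are a compact $U'\subset\cB$ and a
time $t_0$ with the following property. With probability at least
$1-C(1+t)e^{-c/\eps^2}$, a signal started in $U$ with noise intensity at most
$\eps$ stays in $U'$ on $[0,t]$ and in $\cA_\delta$ on $[t_0,t]$.

{\rm(2)} There is a compact $U_0\subset\cB$ such that, for all $p$ and $t<T_\eps$,
\[
  P(X_t\notin U_0)\le Ce^{-c/\eps^2},\qquad \|X_t\|_p\le C.
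\]
\end{lemma}

\begin{proof}
(1) Choose $t_0>0$ such that $\phi_s(U\cup\cA_\delta)\subset\cA_{\delta/2}$ for
$s\ge t_0$. Choose $\delta'<\delta/2$ such that the closed
$\delta'$-neighbourhood $U'$ of the forward orbit of $U\cup\cA_\delta$ lies in
$\cB$. Gronwall's lemma and the exponential martingale inequality give
\[
  P\Bigl(\sup_{s\le2t_0}|X_{jt_0+s}-\phi_s(X_{jt_0})|>\delta'\Bigr)
  \le Ce^{-c/\eps^2}.
\]
If none of these events occurs for $0\le j\le t/t_0$, the claim follows by
induction on $j$.

(2) If $T_\eps=e^{1/\eps}$, use (1) and \eqref{eq:crude}. Now assume (D), and let
$\mathcal L$ be the generator of $X$. For a small constant $c_0>0$, the function
$g(x)=\exp(c_0\eps^{-2}\sqrt{1+|x|^2})$ satisfies
$\mathcal Lg\le-g+e^{C/\eps^2}$. Hence there is a $\rho$ such that
\[
  \sup_{t\ge0}P(|X_t|>\rho+s)\le e^{-(1+c_0s)/\eps^2}\qquad(s\ge0).
\]
This gives the moment bound.

We claim that for each $\gamma>0$ there are arbitrarily large times $t_1$,
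independent of $\eps$, such that
\begin{equation}\label{eq:return}
  \inf_{|x|\le\rho}P_x(X_{t_1}\in\cA_\delta)\ge e^{-\gamma/\eps^2}.
\end{equation}
Given $\varsigma>0$, choose finitely many closed balls in $\cB$ whose centres
approximate every point $\phi_1(x)$, $|x|\le\rho$, within $\varsigma$. This is
possible because $\cB$ is open and dense. Let $z$ be such a centre for $x$, and
put $\psi_s=\phi_s(x)+s\{z-\phi_1(x)\}$. Add the drift $\dot\psi-\alpha(\psi)$,
of size at most $C\varsigma$, on $[0,1]$. Under the resulting law $\tilde P$, the
event $E$ that $X_1$ lies in the ball around $z$ has probability at least $1/2$.
By (E) and Girsanov's theorem, the relative entropy of $\tilde P$ with respect to
$P_x$ is at most $C\varsigma^2/\eps^2$. The entropy inequality gives
\[
  \tilde P(E)\log\{1/P_x(E)\}\le C\varsigma^2/\eps^2+\log2,
\]
with $C$ independent of $\varsigma$. Take $\varsigma$ small and apply (1) to the
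union of the balls. This proves \eqref{eq:return}.

Let $q(t)=P(X_t\notin\cA_\delta)$. By \eqref{eq:return}, the tail bound, and (1)
with $U=\cA_\delta$,
\[
  q(t+t_1)\le(1-e^{-\gamma/\eps^2})\,q(t)+Ce^{-c_1/\eps^2},
\]
where $c_1$ does not depend on $\gamma$. Take $\gamma=c_1/2$. By (1) with
$U=\{x_0\}$, $q$ is exponentially small on $[t_0,t_0+t_1]$. Iteration gives
$q(t)\le Ce^{-c/\eps^2}$ for all $t\ge t_0$. Thus $U_0=U'\cup\cA_\delta$ works.
\end{proof}

\subsection{Accuracy and forgetting on long windows}

\begin{lemma}\label{lem:long}
Let $U\subset\cB$ be compact, and let $\eps\sqrt L\le r\to0$. The moment bounds in
\eqref{eq:W} hold on $[0,2L]$, uniformly for $y\in U$ and $|v|\le r$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:trap}(1) to a compact neighbourhood of $U$ in $\cB$. Fix
$\theta$, and let $\tau$ be the exit time of $X^\theta$ from the resulting set
$U'$. It\^o's formula for $s\mapsto\phi_{t-s}(X_s^\theta)$ gives
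\[
  X_t^\theta=\phi_t(y+\theta v)
  +\theta\eps\int_0^t(\partial\phi_{t-s}\,\beta)(X_s^\theta)\,dV_s
  +\frac{\theta^2\eps^2}{2}\int_0^t
  \partial^2\phi_{t-s}[\beta\beta^\top](X_s^\theta)\,ds.
\]
By Lemma~\ref{lem:flow}, the functions in both integrands are bounded with all
derivatives on $U'$, uniformly in $t-s$. Let
$m_k=\sup_{t\le2L}\|1_{\{t\le\tau\}}\partial_\theta^kX_t^\theta\|_p<\infty$, and
suppose $m_i\le Cr^i$ for $i<k$ and all $p$. Differentiate the identity $k$
times. The first term is $O(r^k)$. By BDG, the second is
$O(r(m_k+r^{k-1}))$. The third is $O(r^2(m_k+r^{(k-2)^+}))$. Hence
$m_k\le Cr^k+Crm_k$, and so $m_k\le Cr^k$.

Since $L=o(\eps^{-2})$, Lemma~\ref{lem:trap}(1) and \eqref{eq:crude} show that
$\{\tau\le2L\}$ contributes an exponentially small amount, and that
$\|X_t^\theta\|_p\le C$. The chain rule finishes the proof.
\end{proof}

\begin{lemma}\label{lem:KB}
For $y$ in a compact subset of $\cB$ and $0\le s\le t\le2L$, we have
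$|\Gamma(t)|\le C$ and $|\Psi(s,t)|\le C/\eps$. If $y\in\cA$, then
\[
  |\Gamma(t)|\le C\eps,\qquad |\Psi(s,t)|\le C\eps^{-1}e^{-c\eps(t-s)}.
\]
\end{lemma}

\begin{proof}
Consider \eqref{eq:lin} with $v=0$. The trace of $\Gamma(t)$ is at most the mean
square error of any estimator of $\xi_t^0$. The estimator $0$ gives
$|\Gamma(t)|\le C\eps^2t$ by Lemma~\ref{lem:flow}, and $|\Gamma(t)|\le C\eps^2$ if
$y$ is an equilibrium in $\cA$.

It remains to bound $\Gamma(t)$ when $y$ lies on a cycle and $t\ge1/\eps$. By
Floquet's theorem, $\Phi(s,t)=\alpha(\bar x_t)\ell_s^\top+O(e^{-c(t-s)})$ with
$\ell_s$ bounded. Put $\zeta=\eps\int_0^t\ell_s^\top\bar b\,dV_s$. Then
\[
  \|\xi_s^0-\zeta\alpha(\bar x_s)\|_2\le C\sqrt\eps\qquad(t-1/\eps\le s\le t).
\]
Let $q_s=\bar c(s)\alpha(\bar x_s)=R(s)^{-1/2}\frac{d}{ds}h(\bar x_s)$. By (S), $h$
is not constant on the cycle, so $I_t=\int_{t-1/\eps}^t|q_s|^2ds\ge c/\eps$. The
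estimator $\hat\zeta=I_t^{-1}\int_{t-1/\eps}^tq_s\cdot d\tilde Y_s$ satisfies
$\|\hat\zeta-\zeta\|_2\le C\sqrt\eps+I_t^{-1/2}$. Using
$\hat\zeta\alpha(\bar x_t)$ to estimate $\xi_t^0$, we get $|\Gamma(t)|\le C\eps$.

For a unit vector $u$, put $u_s=\Psi(s,t)^\top u$ and $g(s)=u_s\cdot\Gamma(s)u_s$.
By \eqref{eq:KB} and (E),
\[
  g'(s)=\eps^2|\bar b^\top u_s|^2+|\bar c\,\Gamma u_s|^2\ge c\eps^2|u_s|^2.
\]
Thus $g\le C$. If $y\in\cA$, then $g'\ge c\eps g$, and so
$g(s)\le Ce^{-c\eps(t-s)}$. Since $B$ is bounded, for $s\le t-1$ we have
\[
  |u_s|^2\le C\int_s^{s+1}|u_{s'}|^2ds'\le C\eps^{-2}g(s+1).
\]
For $s>t-1$ we have $|u_s|\le C$.
\end{proof}

\subsection{The reset rule and the uniform estimate}
For $z\in\cA$ and $\omega\in\R$, define
\[
  \hat h_\omega(z)=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega s}h(\phi_s(z))\,ds.
\]
Summing over periods shows that, for fixed $\omega$, the convergence has rate
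$O(1/T)$ uniformly in $z$. Also
$\hat h_\omega(\phi_s(z))=e^{i\omega s}\hat h_\omega(z)$.

By (S) and the uniqueness of Fourier series, these functions separate the points
of $\cA$. On each cycle, some $\hat h_\omega$ with $\omega\ne0$ is nonzero, and is
therefore an immersion. This gives a lower Lipschitz bound near the diagonal of
$\cA\times\cA$. The remaining compact set is covered by finitely many of the open
sets $\{\hat h_\omega(z)\ne\hat h_\omega(z')\}$. So there is a finite set
$\Omega_0$ such that $\hat h=(\hat h_\omega)_{\omega\in\Omega_0}$ satisfies
\begin{equation}\label{eq:embed}
  |\hat h(z)-\hat h(z')|\ge c|z-z'|\qquad(z,z'\in\cA).
\end{equation}
For example, suppose $h$ has different time averages on the components of $\cA$
and a nonzero first harmonic on each cycle. Then zero and the fundamental
frequencies suffice.

The filter $\hat\pi$ is defined as follows.
\begin{enumerate}
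\item On $[0,2L)$, output $\hat\pi_t^{x_0,0}$.
\item During $[(k-1)L,kL]$, $k\ge1$, accumulate the vector
  \[
    Z_k=\Bigl(\frac1L\int_{(k-1)L}^{kL}e^{-i\omega\{s-(k-1)L\}}dY_s
    \Bigr)_{\omega\in\Omega_0}.
  \]
  Let $z_k$ be a measurable minimizer of $|\hat h(z)-Z_k|$ over $\cA$, and put
  $y_k=\phi_L(z_k)$.
\item At time $kL$, start \eqref{eq:tower} with $y=y_k$ and $v=0$. Use its output
  on $[(k+1)L,(k+2)L)$, and then discard it.
\end{enumerate}
At most two towers run at once. Between the deterministic times $kL$, the state
solves a closed stochastic differential equation driven by $Y$.

\begin{lemma}\label{lem:acq}
For all $p$ and all $k\ge1$ with $kL<T_\eps$, we have
$\|X_{kL}-y_k\|_p\le C\sqrt\eps\log(1/\eps)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trap}(2), it suffices to condition on $X_{(k-1)L}=x\in U_0$.
Put $z=\Theta(x)$. Lemma~\ref{lem:flow}, and Lemma~\ref{lem:long} with $v=0$, give
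\[
  \|\varphi(X_{(k-1)L+s})-\varphi(\phi_s(z))\|_p\le C(\eps\sqrt L+e^{-cs})
  \qquad(s\le L)
\]
for $\varphi=h$ and for the identity. Hence
$\|Z_k-\hat h(z)\|_p\le C(\eps\sqrt L+L^{-1/2})$. By \eqref{eq:embed} and
minimality, $|z_k-z|\le C|Z_k-\hat h(z)|$. Finally, $\phi_L$ is Lipschitz on
$\cA$ uniformly in $L$.
\end{proof}

\begin{theorem}\label{thm:all}
Assume {\rm(E)}, {\rm(A)} and {\rm(S)}. Let $T_\eps=\infty$ if {\rm(D)} holds, and
$T_\eps=e^{1/\eps}$ otherwise. For each $N\ge0$, the filter $\hat\pi$ has at most
$2D_N+2d'|\Omega_0|$ real variables, where $\Omega_0$ is independent of $N$ and
$\eps$. For every $f\in C_{\rm pol}^\infty$, $p<\infty$ and $n<(N+2)/2$,
\[
  \sup_{0\le t<T_\eps}\|\pi_t(f)-\hat\pi_t(f)\|_p\le C\eps^n.
\]
In particular, the filter has finite-dimensional representations of every order
on $[0,T_\eps)$.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ such that $a=1/2-3\gamma$ is positive and $n<a(N+2)$. Put
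$r=\eps^{1/2-\gamma}$. Then $r+r^2\sqrt{2L}\le C\eps^a$. By Lemmas~\ref{lem:long}
and~\ref{lem:KB}, conditions \eqref{eq:W} and \eqref{eq:P} hold uniformly for
$y\in\cA\cup\{x_0\}$ and $|v|\le r$. For $y\in\cA$ we may take $\kappa=c\eps$.
Proposition~\ref{prop:window} settles the case $t<2L$.

Now let $s=kL$ with $k\ge1$, and let $s+L\le t<s+2L$. Put
\[
  v_k=X_s-y_k,\qquad \pi_t^*(f)=E[f(X_t)\mid\mathcal F_s\vee\cY_t].
\]
Conditionally on $\mathcal F_s$, the model after time $s$ is the window with data
$(y_k,v_k)$, and $\pi_t^*(f)$ is its exact filter. On $\{|v_k|\le r\}$, in the
conditional $L^p$ norm, Proposition~\ref{prop:window} and Lemma~\ref{lem:forget}
give
\begin{align*}
  \|\pi_t^*(f)-\hat\pi_{t-s}^{y_k,v_k}(f)\|_p&\le C\eps^n,\\
  \|\hat\pi_{t-s}^{y_k,v_k}(f)-\hat\pi_{t-s}^{y_k,0}(f)\|_p
  &\le C\eps^{-M}e^{-c\log^2(1/\eps)}\le C\eps^n.
\end{align*}
The event $\{|v_k|>r\}$ is negligible by Lemma~\ref{lem:acq}. By
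Lemmas~\ref{lem:trap}(2) and~\ref{lem:forget}, the unconditional moments of
$\pi_t^*(f)$, of $\hat\pi_t(f)=\hat\pi_{t-s}^{y_k,0}(f)$ and of the state of the
filter are polynomially bounded in $1/\eps$. Therefore
$\|\pi_t^*(f)-\hat\pi_t(f)\|_p\le C\eps^n$, uniformly in $k$.

Since $\hat\pi_t(f)$ is $\cY_t$-measurable,
\[
  \pi_t(f)-\hat\pi_t(f)=E[\pi_t^*(f)-\hat\pi_t(f)\mid\cY_t].
\]
Jensen's inequality completes the proof.
\end{proof}

\section{Failure of closure beyond the Ehrenfest time}\label{sec:no}

In this section $y=x_0$. We assume (E), $h\in C_b^\infty$, and that the forward
orbit of $x_0$ is bounded. Its upper Lyapunov exponent is
\[
  \chi=\limsup_{t\to\infty}t^{-1}\log|\Phi(0,t)|.
\]
Let $\mathbf h(x)$ be the function $s\mapsto h(\phi_s(x))$, viewed as an element
of $L^2([-1,0];\R^{d'})$. Some condition on the sensor is needed, because the
filter is deterministic when $h$ is constant.
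\begin{itemize}
\item[(R)] The closure of the forward orbit has a neighbourhood $\mathcal U$ with
  the following property. For every $m$ there is an $m'$ such that any $m'$
  distinct points of $\mathcal U$ include $m$ points whose images under
  $\mathbf h$ are linearly independent.
\end{itemize}

\subsection{Spreading of the signal}
We first find a time at which the signal has spread over many points, along paths
that the observations cannot yet tell apart. The choice of this time is in the
spirit of Pliss's lemma and of the Brody--Zalcman rescaling argument.

\begin{lemma}\label{lem:spread}
Let $0<\chi'<\chi$ and $m'\ge1$, and let $\mathcal U$ be a neighbourhood of the
closure of the forward orbit. There are distinct points
$x_1,\dots,x_{m'}\in\mathcal U$, a constant $C_1$, and a sequence of pairs
$(\eps,T)$ with $\eps\to0$ and $1\le T\le\log(1/\eps)/\chi'$, along which
\[
  \liminf P\Bigl(|X_T-x_i|<\delta,\ \int_0^T|X_t-\bar x_t|^2dt\le C_1\Bigr)>0
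  \qquad(1\le i\le m',\ \delta>0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a flow with finitely many kicks.}
Fix $\kappa>0$ with $\chi'+\kappa<\chi$. Let $\tau\to\infty$ along times for which
$|\Phi(0,\tau)|\ge e^{(\chi'+\kappa)\tau}$. Let $J$ be a fixed integer, chosen in
Step~2, and put $\ell=\tau/J$ and $t_j=j\ell$. Let $\Sigma_j$ be the covariance of
\[
  N_j=\int_{t_{j-1}}^{t_j}\Phi(s,t_j)\bar b(s)\,dV_s\qquad(1\le j\le J).
\]
By (E), $cI\le\Sigma_j\le Ce^{2\lambda_0\ell}I$ and
$\Sigma_1\ge c\,\Phi(0,\ell)\Phi(0,\ell)^\top$.

For $u\in(\R^d)^J$, let $x_t(u)$ be the right-continuous path that starts at
$x_0$, follows the flow, and jumps by $\Sigma_j^{1/2}u_j$ at time $t_j$. Let
$p_{k,t}(u)$ be its homogeneous Taylor term of degree $k$ at $u=0$. Fix $k_0$ with
$(k_0+1)\chi'>\lambda_0$, and put
\[
  g(t)=\max_{1\le k\le k_0}\ \sup_{|u|\le1}|p_{k,t}(u)|^{1/k}.
\]
Then $g(\tau)\ge c|\Phi(0,\tau)|$, and $g=0$ on $[0,\ell)$. Choose
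$T\in[\ell,\tau]$ at which $g(t)e^{-\chi't}$ is at least half of its supremum over
$[0,\tau]$. For a constant $\rho\in(0,1/4]$, chosen in Step~3, set
$\eps=\rho/g(T)$ and $w(t)=\rho e^{-\chi'(T-t)}$. Then
\begin{equation}\label{eq:record}
  \eps g(t)\le2w(t)\quad(t\le T),\qquad \eps\le Ce^{-\chi'T-\kappa\tau}.
\end{equation}
In particular $\eps\to0$, and eventually $1\le T\le\log(1/\eps)/\chi'$.

Let $|u|\le1$ and $z_t(u)=\sum_{k=1}^{k_0}p_{k,t}(\eps u)$. Its $k$-th term is
bounded by $(2w(t))^k$. The path $\bar x+z(u)$ has the same jumps as $x(\eps u)$.
It solves $\dot x=\alpha(x)$ up to terms of degree greater than $k_0$, which are
bounded by $Cw(t)^{k_0+1}$. By Gronwall's lemma and the choice of $k_0$,
\begin{equation}\label{eq:jet}
  |x_t(\eps u)-\bar x_t-z_t(u)|\le Cw(t)^{k_0+1},\qquad
  |x_t(\eps u)-\bar x_t|\le Cw(t)\qquad(t\le T).
\end{equation}
The constants do not depend on $\rho$ or $\tau$.

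\emph{Step 2: comparison with the signal.}
The vector $Z^0=(\Sigma_j^{-1/2}N_j)_{j\le J}$ is standard Gaussian. Put
\[
  Z_j'=\eps^{-1}\Sigma_j^{-1/2}\{X_{t_j}-\phi_\ell(X_{t_{j-1}})\}.
\]
On the $j$-th block, $\eps^{-1}\{X_t-\phi_{t-t_{j-1}}(X_{t_{j-1}})\}$ solves a
linear equation. Its coefficients differ from $\bar a$ and $\bar b$ by at most
$C(|X_t-\bar x_t|+|\phi_{t-t_{j-1}}(X_{t_{j-1}})-\bar x_t|)$. By BDG and
Gronwall's lemma,
\begin{equation}\label{eq:kick}
  E[|Z_j'-Z_j^0|^2\mid\mathcal F_{t_{j-1}}]^{1/2}
  \le Ce^{C_0\ell}\bigl(|X_{t_{j-1}}-\bar x_{t_{j-1}}|+\eps\bigr),
\end{equation}
where $C_0>\lambda_0$ depends only on $\alpha$ and $\beta$. Put $b_0=2C_0/\chi'$,
and choose $J$ with $\kappa J>C_0(b_0+2)+1$.

Let $j_*$ be the largest $j\ge0$ with $t_j\le(T-b_0\ell)^+$. Set $Z_j=Z_j'$ for
$j\le j_*$, and $Z_j=Z_j^0$ otherwise. Then $X_{t_j}=x_{t_j}(\eps Z)$ for
$j\le j_*$, and $T-t_{j_*}\le(b_0+1)\ell$. Apply Gronwall's lemma on each of the
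first $j_*$ blocks and on $[t_{j_*},T]$. With \eqref{eq:record}, this gives
\begin{equation}\label{eq:shadow}
  \Bigl\|\sup_{t\le T}|X_t-x_t(\eps Z)|\Bigr\|_2
  \le C\eps e^{C_0(b_0+2)\ell}\le Ce^{-\ell}.
\end{equation}
If $j\le j_*$ and $|(Z_1,\dots,Z_{j-1})|\le1$, then
$|X_{t_{j-1}}-\bar x_{t_{j-1}}|\le Ce^{-2C_0\ell}$ by \eqref{eq:jet}. The right
side of \eqref{eq:kick} then tends to zero. By considering the first $j$ with
$|Z_j-Z_j^0|>\delta/J$, we obtain
\begin{equation}\label{eq:gauss}
  P(|Z^0|\le1/2,\ |Z-Z^0|>\delta)\to0\qquad(0<\delta<1/2).
\end{equation}

\emph{Step 3: passage to the limit.}
Along a subsequence, $\bar x_T\to x_*$ and $g(T)^{-k}p_{k,T}\to q_k$ for
$k\le k_0$. By the definition of $g$, some $q_k$ is nonzero. Let $k$ be the least
such index. By \eqref{eq:jet}, uniformly for $|u|\le1$,
\[
  x_T(\eps u)=x_*+\rho^k\{q_k(u)+O(\rho)\}+o(1).
\]
As $q_k$ is homogeneous and nonzero, it takes distinct values at some points
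$u^1,\dots,u^{m'}$ of norm less than $1/2$. Fix $\rho$ small enough. Then there
are disjoint closed balls $E_i\subset\mathcal U$ and a $\delta>0$ such that,
eventually, $x_T(\eps u)$ lies in the concentric ball of half the radius of $E_i$
whenever $|u-u^i|\le2\delta$.

By \eqref{eq:jet}, \eqref{eq:shadow} and \eqref{eq:gauss}, and since $T\le J\ell$,
there is a $C_1$ for which the events
\[
  \Bigl\{X_T\in E_i,\ \int_0^T|X_t-\bar x_t|^2dt\le C_1\Bigr\}
\]
have probabilities bounded away from zero. Along a further subsequence, the law
of $X_T$ restricted to each of these events converges weakly to a nonzero measure
on $E_i$. Take $x_i$ in its support.
\end{proof}

\subsection{The obstruction}

\begin{theorem}\label{thm:no}
Assume {\rm(E)}, {\rm(R)} and $h\in C_b^\infty$. Suppose the forward orbit of
$x_0$ is bounded and $\chi>0$. If $b\chi>1$, then the filter has no
finite-dimensional representation of any order $n>0$ on $[0,b\log(1/\eps))$.
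\end{theorem}

\begin{proof}
Suppose that a representation exists, with constants $D,M,n$. Choose $m$ with
\begin{equation}\label{eq:m}
  nm>D(M+M^2+n).
\end{equation}
Apply Lemma~\ref{lem:spread} with $1/b<\chi'<\chi$ and with $m'$ large. By (R), we
can select $z_0,\dots,z_m$ among its points such that the $\mathbf h(z_i)$ are
linearly independent. All limits below are taken along the sequence $(\eps,T)$ of
the lemma.

Choose $e_1,\dots,e_m\in L^2([-1,0];\R^{d'})$ with
$(e_j,\mathbf h(z_i))_{L^2}=\delta_{ij}$ for $0\le i\le m$. Define
$F=(f_1,\dots,f_m)$ and $\Xi=(\Xi_1,\dots,\Xi_m)$ by
\[
  f_j(x)=(e_j,\mathbf h(x))_{L^2},\qquad
  \Xi_j=\int_{-1}^0e_j(s)\cdot h(X_{T+s})\,ds.
\]
Then $F\in C_b^\infty$ and $\Xi$ is bounded. Gronwall's lemma on $[T-1,T]$ gives
$E|\Xi-F(X_T)|\le C\eps$.

Let $\Pi$ be the conditional law of the signal path given $\cY_T$. For
$\zeta\in\R^m$ with $|\zeta|\le1$, put
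\[
  d\Pi^\zeta=e^{\zeta\cdot\Xi}\,d\Pi\big/\Pi(e^{\zeta\cdot\Xi}),\qquad
  \psi(\zeta)=\Pi^\zeta(F(X_T)).
\]
Thus $\psi(0)=\pi_T(F)$ and $c\le d\Pi^\zeta/d\Pi\le C$.

\emph{Step 1: $\psi(\zeta)$ usually lies in a small set.}
On the ball of radius $\eps^{-M}$ in $\R^D$, the map $(G^\eps_{f_j,T})_{j\le m}$
has Lipschitz constant at most $C\eps^{-M^2}$. Cover this ball by balls of radius
$\eps^{M^2+n}$. We obtain a deterministic set $\mathcal N\subset\R^m$ with
$P(\psi(0)\notin\mathcal N)\to0$. It is a union of at most
$C\eps^{-D(M+M^2+n)}$ balls of radius $C\eps^n$.

Add $R(t)\sum_j\zeta_je_j(t-T)\,dt$ to $dY_t$ on $[T-1,T]$. This multiplies the
likelihood in the Kallianpur--Striebel formula by $e^{\zeta\cdot\Xi}$, so it turns
$\psi(0)$ into $\psi(\zeta)$. It is a Cameron--Martin shift of $W$ of bounded
norm. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
  \sup_{|\zeta|\le1}P(\psi(\zeta)\notin\mathcal N)
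  \le C\,P(\psi(0)\notin\mathcal N)^{1/2}\to0.
\end{equation}

\emph{Step 2: the posterior charges all the points.}
For $0\le i\le m$, let
\[
  A_i=\Bigl\{|F(X_T)-F(z_i)|<\frac1{4\sqrt m},\
  \int_0^T|X_t-\bar x_t|^2dt\le C_1\Bigr\}.
\]
Eventually $P(A_i)\ge c$. Let $Q$ be the reference measure, under which $X$ keeps
its law and $\tilde Y$ is an independent Brownian motion. With
$H_t=R(t)^{-1/2}\{h(X_t)-h(\bar x_t)\}$, put
\[
  \varrho(U)=E_Q\Bigl[U\exp\Bigl(\int_0^TH\cdot d\tilde Y
  -\frac12\int_0^T|H|^2dt\Bigr)\Bigm|\cY_T\Bigr].
\]
Then $\Pi=\varrho/\varrho(1)$, and $dP=\varrho(1)\,dQ$ on $\cY_T$. Since $h$ is
Lipschitz, $\int_0^T|H|^2dt\le C$ on $A_i$. Jensen's inequality gives
\[
  \log\varrho(1_{A_i})\ge\log P(A_i)+\int_0^TE[H_t\mid A_i]\cdot d\tilde Y_t-C.
\]
Under $Q$, the integral is a centred Gaussian variable of bounded variance. Also
$Q(\varrho(1)>4)\le1/4$. Hence, for a small constant $c_2>0$, the event
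\[
  \{\varrho(1)\le4\}\cap\bigcap_{i=0}^m\{\varrho(1_{A_i})\ge c_2\}
\]
has $Q$-probability at least $1/2$, and thus $P$-probability at least $c_2/2$.
Together with Markov's inequality, this yields an event $\mathcal G\in\cY_T$ with
$P(\mathcal G)\ge c$ on which
\[
  \min_i\Pi(A_i)\ge c,\qquad \Pi(|\Xi-F(X_T)|)\le\sqrt\eps.
\]

\emph{Step 3: the contradiction.}
On $\mathcal G$, the Jacobian matrix of $\psi$ is
\[
  \operatorname{Cov}_{\Pi^\zeta}(F(X_T),\Xi)
  =\operatorname{Cov}_{\Pi^\zeta}(F(X_T),F(X_T))+O(\sqrt\eps).
\]
A unit vector $u\in\R^m$ has a coordinate with $|u_i|\ge m^{-1/2}$. The values of
$u\cdot F(X_T)$ on $A_0$ and on $A_i$ then differ by at least $m^{-1/2}/2$. So the
last covariance matrix is at least $cI$. Integrating along segments gives
$|\psi(\zeta)-\psi(\zeta')|\ge c|\zeta-\zeta'|$ on the unit ball.

Consequently, on $\mathcal G$, the set $\psi^{-1}(\mathcal N)$ has volume at most
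$C\eps^{nm-D(M+M^2+n)}$, which tends to zero by \eqref{eq:m}. The expected volume
of $\{|\zeta|\le1:\psi(\zeta)\notin\mathcal N\}$ is therefore bounded away from
zero. By Fubini's theorem, this contradicts \eqref{eq:small}.
\end{proof}

\subsection{Generic sensors and the resulting dichotomy}
The following transversality argument is of the kind used for generic
observability \cite{Aey,Tak}.

\begin{lemma}\label{lem:gen}
If $\alpha$ has finitely many zeros, then there is a residual set of $h$ in the
Fr\'echet space $C_b^\infty$ for which {\rm(S)} holds for every $\cA$ and
{\rm(R)} holds with $\mathcal U=\R^d$.
\end{lemma}

\begin{proof}
Fix $m$ and put $J=m(d+1)$. Let $\mathcal M$ be the manifold of tuples
$(x_1,\dots,x_m,u)$, where the $x_i$ are distinct, $\alpha(x_i)\ne0$, and
$u\in\R^m$ is a unit vector. Its dimension is $J-1$. With $h_1$ the first
component of $h$, consider the map
\[
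  \mathcal M\ni(x,u)\longmapsto
  \Bigl(\sum_{i=1}^mu_i\,(\alpha\cdot\nabla)^jh_1(x_i)\Bigr)_{j=1}^J\in\R^J.
\]
The set of $h$ for which it has no zero on a given compact subset of
$\mathcal M$ is open. To prove density, add to $h_1$ a polynomial of degree at
most $m(J+1)$, cut off outside a large ball. Such polynomials realize arbitrary
$J$-jets at $m$ distinct points of the ball. Since $\alpha(x_i)\ne0$, the map is
a submersion in the polynomial. By the parametric transversality theorem, and
since $\dim\mathcal M<J$, it has no zero on the compact subset for almost every
polynomial.

Intersect these open dense sets over $m$ and over an exhaustion of $\mathcal M$.
For $h$ in the intersection, the functions $s\mapsto h(\phi_s(x_i))$ of distinct
non-equilibrium points are linearly independent modulo constants, on either side
of $s=0$. This gives (R). It gives (S) once we add the open and dense condition
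that $h$ separates the equilibria.
\end{proof}

Call $x_0$ \emph{regular} if \eqref{eq:lambda} holds with $\lambda=\max(\chi,0)$.
Lyapunov regular points have this property. By Oseledets' theorem, they have full
measure for every compactly supported invariant probability measure \cite{BP}.

\begin{corollary}\label{cor:main}
Assume {\rm(E)}, and let $\alpha$ be dissipative with finitely many zeros. For a
residual set of $h\in C_b^\infty$, the following holds for every $x_0$.
\begin{enumerate}
\item[\rm(1)] Let $x_0$ be regular with $\chi>0$. On $[0,b\log(1/\eps))$, the
  filter has finite-dimensional representations of every order if $b<1/\chi$,
  and of no order if $b>1/\chi$.
\item[\rm(2)] Let the flow satisfy Axiom~A, and let $T_\eps\le e^{1/\eps}$ with
  $T_\eps/\log(1/\eps)\to\infty$. On $[0,T_\eps)$, there are representations of
  every order if $x_0$ lies in the basin of an attracting equilibrium or cycle,
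  and of no order otherwise.
\item[\rm(3)] Let the nonwandering set consist of finitely many hyperbolic
  equilibria and periodic orbits, as it does for a Morse--Smale flow. Then the
  alternative in {\rm(2)} holds on $[0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $h$ as in Lemma~\ref{lem:gen}. All forward orbits are bounded by
dissipativity. Part (1) follows from Theorems~\ref{thm:log} and~\ref{thm:no}.

For (2) we use the spectral decomposition theorem \cite{FH}. Every forward orbit
converges to one of finitely many transitive hyperbolic sets, each of which is an
equilibrium or has dense periodic orbits. Those with trivial unstable bundle are
attracting equilibria or cycles, and we let $\cA$ be their union. If $x_0\in\cB$,
Theorem~\ref{thm:all} applies. Otherwise the orbit eventually stays in a
neighbourhood carrying an invariant, uniformly expanded cone field. Then
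$\chi>0$, and Theorem~\ref{thm:no} applies.

In (3), the complement of $\cB$ is a finite union of stable manifolds of positive
codimension. It has Lebesgue measure zero, so (D) holds and the same argument
applies.
\end{proof}

\section{Discussion}\label{sec:disc}

On a fixed interval, finite closure holds regardless of the phase portrait of the
drift \cite{K2,K3}. On long intervals the phase portrait decides. Under the
assumptions above, neither phase diffusion nor transitions between attractors
destroy closure, whereas a positive Lyapunov exponent does so by the Ehrenfest
time. The cost of the infinite horizon in Theorem~\ref{thm:all} is that our bound
gains half a power of $\eps$ per layer of the tower, instead of a full power. We
do not claim that the number of variables is minimal, or that the constants are
independent of the dimension.

Our reset rule differs from that of \cite{KT}, and Theorem~\ref{thm:all} does not
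cover the Lorenz attractor. Theorem~\ref{thm:no} shows that, along a chaotic orbit
with a generic sensor, no reset rule can produce a representation of positive
order. This is a statement about the whole conditional law as $\eps\to0$. It does
not exclude a good approximation of the conditional mean at moderate noise, as
reported in \cite{KT}, and we have not checked (R) for the linear sensors used
there. The critical case $b\chi=1$, degenerate system noise, and nonhyperbolic
attractors with $\chi=0$ are not settled here.

\end{document}
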